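\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Bayesian optimal error of 1-bit compressed sensing\\ beyond the proportional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit compressed sensing, the direction of an $N$-dimensional vector with about $k$ non-zero entries is estimated from the signs of $M$ Gaussian measurements. Xu, Kabashima and Zdeborov\'a expressed the smallest mean squared error (MSE) as a posterior average, and evaluated it by the replica method for $k$ and $M$ proportional to $N$. We determine it rigorously, up to a factor $1+o(1)$, whenever it tends to zero and $k\gg1+\log(N/k)$. If the non-zero entries have finite moments and a density that is continuous and positive at the origin, the answer is a closed formula. It shows that the performance of an oracle who knows the support is attained if and only if $M\gg k\log^{3/2}(N/k)$. Between $k\log(N/k)$ and this threshold the MSE decays as $M^{-6}$. Above it the MSE is $1.926\,(k/M)^2$ for all such priors, including the Laplace prior, for which a persistent gap had been reported. A message passing algorithm that knows only the sparsity comes arbitrarily close to the optimal constant in $O(MN)$ operations.
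\end{abstract}

\section{Introduction}

\emph{Compressed sensing} (CS) asks how well a vector with few non-zero entries can be identified from a small number of measurements. In digital devices these measurements are quantized. The extreme case is the \emph{1-bit CS} of Boufounos and Baraniuk \cite{BB}, where a signal $x\in\R^N$ is observed through $y=\sign(\Phi x)$ for a known $M\times N$ matrix $\Phi$. Only the direction of $x$ can then be estimated, and for continuous signals only approximately. The basic question is the size of the unavoidable error.

Xu, Kabashima and Zdeborov\'a \cite{XKZ} studied this question for Gaussian $\Phi$ and for independent signal entries that are non-zero with probability $\rho$. Their Theorem 1 bounds the MSE of every scheme from below by a posterior average, which the normalized posterior mean attains. The theorem does not give the size of this average. They evaluated it by the replica method, with $\rho$ and $M/N$ fixed, and then let $M/N$ grow. For Gaussian non-zero entries they found about $1.926\,(k/M)^2$, where $k=\rho N$. This is also the error of an oracle who is told the support, and its constant corresponds to the perceptron learning curve of Opper and Haussler \cite{OH}. For Laplace entries they concluded from numerical evidence that the oracle is not reached.

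Barbier et al.\ \cite{BKMMZ} later proved the replica formula for fixed $\rho$ and $M/N$. Luneau, Barbier and Macris \cite{LBM} extended the formula for the mutual information to $\rho\asymp N^{-c}$, $c<1/9$, with $M$ proportional to $k\log(1/\rho)$, and obtained the optimal error for finitely supported priors. Takeuchi \cite{Tak} established state evolution for generalized approximate message passing (GAMP) \cite{Rangan} at the same scaling of $M$. These results have additive errors $o(1)$, so they do not determine an MSE that tends to zero with the system size. For that range, worst-case theory gives a Euclidean error of order $k/M$ up to logarithmic factors \cite{JLBB,MM}. Recent bounds for general priors \cite{MWL} are stated through covering numbers, and their upper and lower forms differ by a factor depending on the accuracy. Neither is precise enough for a comparison with the oracle.

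Here we evaluate the bound of \cite{XKZ} with \emph{relative} error $o(1)$, with no proportionality between $k$, $M$ and $N$. Suppose that the density $\tilde P$ of the non-zero entries has finite moments and second moment one, and is continuous and positive at zero. If $k$ and $M/k$ are both large compared with $1+\log(N/k)$, we prove that
\begin{equation}\label{closed}
\MSE^{\rm Bayes}\sim\Big(\frac{k}{\kappa M}\Big)^2\Big(\lambda+\sqrt{1+\lambda^2}\Big)^4,
\qquad
\lambda=\frac{\tilde P(0)}{3\kappa}\,\frac kM\Big(2\log\frac Nk\Big)^{3/2},
\end{equation}
where $\kappa=0.7206\ldots$. The condition on $M/k$ is necessary for the MSE to vanish. The lower bound holds with high probability as well as on average, and it is approached by a fast algorithm that does not know $\tilde P$. For fixed $\rho$, (\ref{closed}) reduces to the Gaussian prediction of \cite{XKZ} and corrects the Laplace one. For vanishing $\rho$ it exhibits a threshold at $M\asymp k\log^{3/2}(N/k)$ and an $M^{-6}$ law below it. To our knowledge, neither has been identified before.

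The proof uses several known ideas. We analyze message passing by Gaussian conditioning \cite{Bolt,BM}, in an orthonormal form similar to that of Li and Wei \cite{LW}. We show that it is optimal by an area argument \cite{MMU,DM}, adding measurements one at a time as Reeves and Pfister do \cite{RP}. The difficulty in our setting is that only a vanishing fraction of the measurements, and possibly of the coordinates, carries information. Every error term must therefore be small on the scale of these fractions.

Section 2 sets up the problem and states the theorem. Section 3 proves the lower bound, and Section 4 gives the algorithm that matches it. Section 5 derives (\ref{closed}) and the comparison with the oracle, and Section 6 is a summary. The longer derivations are in the appendices.

\section{Problem setup and the Bayesian optimal error}

Let the entries of $x\in\R^N$ be independent with law $(1-\rho)\delta_0+\rho\tilde P$, where $0<\rho\le1$. We assume that $\tilde P$ is fixed, has a density and finite moments of all orders, and is scaled to have second moment one. Near the origin we assume that
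\begin{equation}\label{prior}
\tilde P([-t,t])\sim b\,t^\gamma\quad(t\downarrow0)\qquad\text{for some }b>0,\ 0<\gamma<2 .
\end{equation}
The Gaussian and Laplace laws have $\gamma=1$. Put $p=1+\gamma/2\in(1,2)$ and $c_0=b\gamma/(\gamma+2)$. Integration by parts gives
\begin{equation}\label{Q}
Q(t):=\int_{|u|\le t}u^2\,\tilde P(du)\sim c_0t^{2p}\quad(t\downarrow0),\qquad Q(t)\le Ct^{2p}\quad(t>0).
\end{equation}

The matrix $\Phi$ has independent standard Gaussian entries and is independent of $x$, and $y=\sign(\Phi x)$. A recovery scheme is a unit vector $\hat\theta(y,\Phi)$ that estimates $\theta=x/|x|$, and $\MSE(\hat\theta)=\E|\hat\theta-\theta|^2$. The event $x=0$ has probability at most $e^{-k}$ and is recognized from $y=0$; we count the loss as zero there. By Theorem 1 of \cite{XKZ}, the smallest MSE for a given $\Phi$ is
\begin{equation}\label{XKZbound}
\mathcal R(\Phi)=2\sum_{y\in\{\pm1\}^M}P(y|\Phi)\big(1-\big|\E[\theta\,|\,y,\Phi]\big|\big),
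\end{equation}
and it is attained by the direction $\hat\theta^{\rm Bayes}$ of $\E[\theta\,|\,y,\Phi]$. We write $\MSE^{\rm Bayes}=\E\mathcal R(\Phi)$.

Put $k=\rho N$, $a=M/k$ and $L=\log(1/\rho)$. All limits are taken along an arbitrary sequence of triples $(N,\rho,M)$ with
\begin{equation}\label{regime}
\frac{k}{1+L}\to\infty,\qquad \frac{a}{1+L}\to\infty .
\end{equation}
There is no upper restriction on $M$. Let $\phi$ and $F$ be the standard Gaussian density and distribution function, and set
\[
\kappa=\sqrt{\frac2\pi}\int_\R\frac{\phi(v)^2}{F(v)}\,dv=0.7206\ldots .
\]
Define $\eps>0$ by
\begin{equation}\label{eps}
\eps^2=\frac{\eps}{\kappa a}+c_0\Big(\frac{2L\eps}{\kappa a}\Big)^{p}.
\end{equation}
The solution is unique, because the right side divided by $\eps^2$ decreases strictly from $\infty$ to $0$. The first term will be the cost of estimating the detectable entries. The second will be the energy of the entries that are too small to be detected.

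\begin{theorem}\label{main}
Under (\ref{regime}) the following statements hold.
\begin{enumerate}
\item[(i)] For every sequence of schemes and every $c<1$, $\PP(|\hat\theta-\theta|\le c\eps)\to0$.
\item[(ii)] The scheme $\hat\theta_{\delta,T}$ of Section 4 uses only $y$, $\Phi$ and $\rho$, takes $O(TMN)$ operations, and satisfies
\[
\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \MSE(\hat\theta_{\delta,T})/\eps^2=1 .
\]
\item[(iii)] Both $|\hat\theta^{\rm Bayes}-\theta|^2/\eps^2$ and $\mathcal R(\Phi)/\eps^2$ converge to $1$ in $L^1$. In particular, $\MSE^{\rm Bayes}\sim\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (iii) from (i) and (ii)]
Let $X=|\hat\theta^{\rm Bayes}-\theta|^2/\eps^2$. Optimality and (ii) give $\limsup\E X\le1$, and (i) gives $\E(1-X)_+\to0$. Hence $\E|X-1|=\E X-1+2\E(1-X)_+\to0$. Finally, $\mathcal R(\Phi)/\eps^2=\E[X|\Phi]$.
\end{proof}

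The proofs of (i) and (ii) use the scales
\[
n=\kappa M\eps,\qquad \tau^2=\frac{\eps^2}{n},\qquad \sigma^2=k\tau^2=\frac{\eps}{\kappa a},\qquad
\ell=\max\{L,\log\min(k,a)\}.
\]
Up to a constant factor, $n$ counts the measurements with $|(\Phi\theta)_\mu|\le\eps$. By (\ref{eps}), $\eps\ge1/(\kappa a)$, and either $\eps\le2/(\kappa a)$ or $\eps^{2-p}\le C(L/a)^p$. Therefore
\begin{equation}\label{scales}
\eps\to0,\qquad k\le n,\qquad \ell\to\infty,\qquad \ell=o(k),\qquad \ell\sigma^2\to0,\qquad Ne^{-\ell}\le k .
\end{equation}
It suffices to argue along subsequences on which $k/n\to w\in[0,1]$; our final bounds will not depend on $w$. Then
\begin{equation}\label{w}
\frac{c_0(2L\sigma^2)^p}{\eps^2}\to1-w,\qquad \frac{c_0(2\ell\sigma^2)^p}{\eps^2}\to1-w,\qquad L\to\infty\ \text{ if }w<1 .
\end{equation}
Indeed, the first ratio equals $1-k/n$. Whenever $\ell\ne L$ we have $L<\ell\le\log a$, so both ratios are at most $C(\log a)^pa^{-\gamma}\to0$. This also shows that $\ell=L$ eventually if $w<1$.

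We put $\bar x=x/\sqrt k$, so that $|\bar x|\to1$ in probability. The support of $x$ is $I$, and $K=|I|$. For vectors, $o_P$ and $O_P$ refer to the Euclidean norm. We write $X\asymp_P1$ if $X$ and $1/X$ are both $O_P(1)$, and $v_-=\max(-v,0)$. Constants may depend on $\tilde P$ and on parameters that are held fixed.

\section{Performance assessment by state evolution and an area argument}

We give the observer an additional noisy copy of the signal. Message passing then bounds the optimal error from above, for every strength of the copy and every number of measurements. These bounds limit the entropy of $y$, and the entropy in turn limits how much the measurements can reduce the error. The two limits turn out to meet.

\subsection{State evolution}

For $\delta\in(0,1]$ and $h\ge0$, let $\eta_{h,\delta}$ be the firm threshold function \cite{GB}. It is odd and continuous, equals $0$ on $[0,h]$, equals the identity on $[(1+\delta)h,\infty)$, and is linear in between. It is $(1+1/\delta)$-Lipschitz. Let $\psi=\phi/F$, which is $1$-Lipschitz. Scalar functions, and multiplication by $y$, act on vectors entry by entry.

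The following variant of GAMP uses $M'$ of the measurements, again denoted by $(\Phi,y)$. It also takes a starting vector $u_1$ and a side observation $Y\in\R^N$ of precision $\Lambda\ge0$; the term $\Lambda Y$ is omitted if $\Lambda=0$. Set $\omega_1=\Phi u_1$, and for $t=1,\dots,T$ compute
\begin{equation}\label{amp}
\begin{aligned}
\hat\eps_t&=\Big(\frac{3\pi}{2M'}\,|(y\omega_t)_-|^2\Big)^{1/3}, &
g_t&=y\,\psi(y\omega_t/\hat\eps_t),\\
\Lambda_t&=\Lambda+\kappa M'/\hat\eps_t, &
r_t&=\frac1{\Lambda_t}\Big(\Lambda Y+\frac{\kappa M'u_t+\Phi^{\rm T}g_t}{\hat\eps_t}\Big),\\
h_t&=(1+\delta)\sqrt{2\ell/\Lambda_t}, &
u_{t+1}&=\eta_{h_t,\delta}(r_t),\qquad
\omega_{t+1}=\Phi u_{t+1}-\frac{k\,g_t}{\Lambda_t\hat\eps_t}.
\end{aligned}
\end{equation}
If some $\hat\eps_t$ vanishes, we stop and put $u_{T+1}=u_1$. The error of the iteration is described by the functions
\[
D(S)=\frac wS+\frac{1-w}{S^p},\qquad D_\delta(S)=\frac wS+\chi_\delta\frac{1-w}{S^p},
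\]
where $\chi_\delta\in[1,(1+\delta)^8]$ is a constant defined in Appendix \ref{appSE}.

\begin{proposition}\label{SE}
Fix $\delta$, $T$, $m\in(0,1]$ and $s\ge0$, and let $M'/M\to m$ and $\Lambda=s/\tau^2$. Let $x^\star$ be either $\theta$ or $\bar x$. If $s>0$, let $Y=x^\star+Z_0/\sqrt\Lambda$, where $Z_0$ is standard Gaussian and independent of $x$. Suppose that the $M'$ rows are independent of $(x,Z_0,u_1)$. Put $d_t=u_t-x^\star$ and $\xi_t=|d_t|/\eps$. If
\begin{equation}\label{adm}
\xi_t\asymp_P1,\qquad \theta\cdot d_t=o_P(\eps)
\end{equation}
holds for $t=1$, then it holds for all $t\le T+1$, and for $t\le T$
\begin{equation}\label{se}
\hat\eps_t/\eps=\xi_t+o_P(1),\qquad \xi_{t+1}^2=D_\delta(s+m/\xi_t)+o_P(1).
\end{equation}
If $s>0$, the start $u_1=\eta_{h,\delta}(Y)$ with $h=(1+\delta)\sqrt{2\ell/\Lambda}$ satisfies (\ref{adm}), and $\xi_1^2=D_\delta(s)+o_P(1)$.
\end{proposition}

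The proof is in Appendix \ref{appSE}. For $m\in[0,1]$ and $s\ge0$, not both zero, the function
\[
\frac{D(s+m/\xi)}{\xi^2}=\frac{w}{\xi(s\xi+m)}+\frac{1-w}{\xi^{2-p}(s\xi+m)^p}
\]
decreases strictly from $\infty$ to $0$ as $\xi$ runs over $(0,\infty)$. So $\xi^2=D(s+m/\xi)$ has a unique solution $\xi(m,s)$. It is continuous in $(m,s)$, and $\xi(1,0)=1$. For $s>0$ it satisfies $\xi(m,s)^2\le D(s)$ and the area identity
\begin{equation}\label{area}
\int_0^1\xi(m,s)\,dm=\frac12\int_s^\infty\big(D(s')-\xi(1,s')^2\big)\,ds' .
\end{equation}
To see this, put $\Pi(m,s)=\frac12\min_{\xi>0}\{m\xi+\int_s^{s+m/\xi}D(S)\,dS\}$ for $m,s>0$. The minimizer is $\xi(m,s)$, so $\partial_m\Pi=\xi(m,s)$ and $\partial_s\Pi=(\xi(m,s)^2-D(s))/2$. Moreover $0\le\Pi\le m\sqrt{D(s)}$, which vanishes as $m\to0$ or $s\to\infty$. Thus both sides of (\ref{area}) equal $\Pi(1,s)$.

\subsection{Entropy of the measurements}

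For the rest of this section, replace $y$ by $(1,\dots,1)$ outside the event $\mathcal E=\{|\bar x|\ge1/2\}$. Since $\PP(\mathcal E)\to1$, this affects neither Proposition \ref{SE} nor statement (i). For $s>0$ let $Y_s=\bar x+\tau Z_0/\sqrt s$.

\begin{lemma}\label{est}
Fix $m\in[0,1]$ and $s>0$. There are estimators $u$, depending only on $Y_s$ and the first $\lfloor mM\rfloor$ measurements, such that
\[
|u-\bar x|/\eps=\xi(m,s)+o_P(1),\qquad \theta\cdot(u-\bar x)=o_P(\eps),\qquad \E|u-\bar x|^4=O(\eps^4).
\]
\end{lemma}

\begin{proof}
Run (\ref{amp}) from the start given in Proposition \ref{SE}; for $m=0$ use that start itself. The map $\xi\mapsto D_\delta(s+m/\xi)^{1/2}$ is non-decreasing and crosses the diagonal once, from above. Its iterates therefore converge to its fixed point, which tends to $\xi(m,s)$ as $\delta\to0$. A diagonal choice of $\delta\to0$ and $T\to\infty$ gives the first two properties.

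Let $u^\circ$ be the start with $\delta=1$. Then $|u^\circ-\bar x|/\eps\to D_1(s)^{1/2}$ in probability, and $\E|u^\circ-\bar x|^4=O(\eps^4)$ by (\ref{coarse}) and (\ref{Psi}) in Appendix \ref{appWarm}. Replace $u$ by $u^\circ$ whenever $|u-u^\circ|>(\xi(m,s)+D_1(s)^{1/2}+1)\eps$. This happens with vanishing probability, and it gives the third property.
\end{proof}

We write $\mathcal H$ for entropy and $\mathcal I$ for mutual information, both in nats.

\begin{lemma}\label{ent}
For fixed $s>0$, $\ \limsup n^{-1}\mathcal H(y\,|\,Y_s,\Phi)\le\int_0^1\xi(m,s)\,dm$.
\end{lemma}

\begin{proof}
Let $H_\mu=\mathcal H(y_\mu\,|\,y_1,\dots,y_{\mu-1},Y_s,\Phi,\one_{\mathcal E})$. The entropy in question is at most $\log2+\sum_\mu H_\mu$. The measurements are exchangeable and conditioning reduces entropy, so $H_\mu\le H_1$. By the reverse Fatou lemma, it suffices to show for each fixed $m\in[0,1)$ that
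\begin{equation}\label{Hmu}
\limsup H_\mu/\eps\le\kappa\xi,\qquad \mu=\lfloor mM\rfloor+1,\quad \xi=\xi(m,s).
\end{equation}

Take $u$ from Lemma \ref{est}. Let $\hat u$ be its direction (arbitrary if $u=0$) and $\vartheta$ the angle between $\hat u$ and $\theta$. Then $\vartheta/\eps\to\xi$ in probability, and $\vartheta\le2\pi|u-\bar x|$ on $\mathcal E$. Row $\mu$ is independent of $(x,u)$. Put $\omega=(\Phi\hat u)_\mu$. On $\mathcal E$, predict $y_\mu=\pm1$ with probabilities $F(\pm\omega/(\xi\eps))$. Entropy is at most cross entropy, so
\[
H_\mu\le\E[\one_{\mathcal E}\,\mathcal L(\vartheta)],\qquad
\mathcal L(\vartheta)=\E\big[-\log F\big(y_\mu\omega/(\xi\eps)\big)\,\big|\,x,u\big].
\]
Polar coordinates in a plane containing $\hat u$ and $\theta$ give, on $\mathcal E$,
\begin{equation}\label{polar}
\E\big[(y_\mu\omega)_-^2\,\big|\,x,u\big]=\frac2\pi\int_0^\vartheta\sin^2t\,dt\le\frac{2\vartheta^3}{3\pi}.
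\end{equation}
Since $-\log F(v)\le C(e^{-|v|}+v_-^2)$, we get $\mathcal L(\vartheta)/\eps\le C(1+\vartheta^3/\eps^3)$. On $\mathcal E$ this is uniformly integrable, by the fourth moment bound of Lemma \ref{est}.

Given $\omega$, the probability that $y_\mu=1$ is $F(\omega\cot\vartheta)$. So if $\vartheta/\eps\to\xi$, dominated convergence gives
\[
\frac{\mathcal L(\vartheta)}{\eps}=-2\xi\int\phi(\xi\eps v)F(v\xi\eps\cot\vartheta)\log F(v)\,dv
\ \longrightarrow\ -\xi\sqrt{\frac2\pi}\int F\log F .
\]
Two integrations by parts show that $-\int F\log F=\int v\phi(v)\log F(v)\,dv=\int\phi^2/F$. The limit is therefore $\kappa\xi$, which proves (\ref{Hmu}).
\end{proof}

\subsection{The lower bound}

Let $\bar x_s$ and $\Sigma_s$ be the posterior mean and covariance of $\bar x$ given $(Y_s,y,\Phi)$. Define
\[
\mathcal M(s)=\eps^{-2}\,\E|\bar x-\bar x_s|^2,\qquad
\mathcal M_0(s)=\eps^{-2}\,\E\big|\bar x-\E[\bar x|Y_s]\big|^2 .
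\]
Both are non-increasing in $s$. For each fixed $s>0$,
\begin{equation}\label{MM}
\limsup\mathcal M(s)\le\xi(1,s)^2,\qquad \liminf\mathcal M_0(s)\ge D(s).
\end{equation}
The first bound follows from Lemma \ref{est}. The second concerns a scalar problem and is proved in Appendix \ref{appScalar}.

We use two identities for a random vector with finite moments observed in white Gaussian noise of variance $1/\Lambda$, with posterior covariance $\Sigma$. The derivative in $\Lambda$ of the mutual information is $\frac12\E\tr\Sigma$ \cite{GSV}. The derivative of $\E\tr\Sigma$ is $-\E\tr\Sigma^2$ \cite{PP}. We also apply them conditionally on $(y,\Phi)$.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Suppose that $\PP(|\hat\theta-\theta|\le c\eps)$ stays bounded away from zero along a subsequence. Choose $s_0>0$ so small that $\xi(1,s)>c$ on $[s_0,2s_0]$. By the chain rule,
\[
\mathcal I(\bar x;y|Y_s,\Phi)=\mathcal I(\bar x;y|\Phi)+\mathcal I(\bar x;Y_s|y,\Phi)-\mathcal I(\bar x;Y_s).
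\]
The left side lies between $0$ and $\mathcal H(y|Y_s,\Phi)$. Since $\Lambda=sn/\eps^2$, its derivative in $s$ is $\frac n2(\mathcal M-\mathcal M_0)$. Lemma \ref{ent} and (\ref{area}) now give, for every $s_1>2s_0$,
\[
\limsup\int_{s_0}^{s_1}(\mathcal M_0-\mathcal M)\,ds\le\int_{s_0}^\infty\big(D(s)-\xi(1,s)^2\big)ds .
\]
By Fatou's lemma and the second bound in (\ref{MM}),
\[
\limsup\int_{s_0}^{s_1}\big(\xi(1,s)^2-\mathcal M(s)\big)ds\le\int_{s_1}^\infty\big(D(s)-\xi(1,s)^2\big)ds .
\]
By the first bound in (\ref{MM}), the negative part of the integrand on the left is bounded and tends to zero pointwise. The right side vanishes as $s_1\to\infty$. Hence $\mathcal M\to\xi(1,\cdot)^2$ in $L^1[s_0,2s_0]$. In addition,
\[
\int_{s_0}^{2s_0}\E\tr\Sigma_s^2\,ds\le\tau^2\eps^2\mathcal M(s_0)=O(\eps^4/n).
\]
So along a further subsequence there is a fixed $s\in[s_0,2s_0]$ with $\mathcal M(s)\to\xi(1,s)^2$ and $\E\tr\Sigma_s^2=o(\eps^4)$.

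Take $u$ from Lemma \ref{est} for this $s$ and $m=1$. By orthogonality, $\E|u-\bar x_s|^2=\E|u-\bar x|^2-\eps^2\mathcal M(s)=o(\eps^2)$. Thus $|\bar x-\bar x_s|/\eps\to\xi(1,s)$ in probability. Now let $v=|u|\hat\theta$, and let $\se$ be a unit vector parallel to $v-\bar x_s$. It is a function of the observations, so
\[
\E\big(\se\cdot(\bar x-\bar x_s)\big)^2=\E\,\se^{\rm T}\Sigma_s\se\le(\E\tr\Sigma_s^2)^{1/2}=o(\eps^2).
\]
Consequently
\[
|\bar x-v|^2\ge|\bar x-\bar x_s|^2-\big(\se\cdot(\bar x-\bar x_s)\big)^2=\big(\xi(1,s)^2+o_P(1)\big)\eps^2 .
\]
On the other hand, Lemma \ref{est} gives $|u|-|\bar x|=o_P(\eps)$, so $|\bar x-v|\le|\bar x||\theta-\hat\theta|+o_P(\eps)$. It follows that $|\hat\theta-\theta|\ge(\xi(1,s)-o_P(1))\eps$. As $\xi(1,s)>c$, this is a contradiction.
\end{proof}

\section{Bayesian optimal signal reconstruction without the prior}

To use (\ref{amp}) without side information, we need a start whose error is already of order $\eps$. We obtain it from a small fraction of the measurements. The update is the gradient step of binary iterative hard thresholding \cite{JLBB}, followed by a threshold computed from the data. For a noise level $\tau'\ge0$, write $\bar\eta_{\tau'}=\eta_{h,1}$ with $h=\sqrt{8\ell}\,\tau'$. Given $\delta\in(0,1/2]$ and $T\ge1$, the scheme $\hat\theta_{\delta,T}$ is as follows.

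\begin{enumerate}
\item[1)] \textbf{Splitting.} Let $j_0=\lfloor\log_2a\rfloor$. From the first $\lfloor\delta M\rfloor$ measurements form disjoint blocks of sizes $B_j=\lfloor2^{-j}\delta M\rfloor$, $1\le j\le j_0$. Let $u$ be any fixed unit vector.
\item[2)] \textbf{Initialization.} For $j=j_0,j_0-1,\dots,1$, let $(\Phi^{(j)},y^{(j)})$ be block $j$, and let $J$ count the entries where $y^{(j)}$ and $\sign(\Phi^{(j)}u)$ differ. Put
\[
r=u+\frac{\sqrt{\pi/2}}{B_j}\,\Phi^{(j){\rm T}}\big(y^{(j)}-\sign(\Phi^{(j)}u)\big),\qquad \tau'=\frac{\sqrt{2\pi J}}{B_j}.
\]
Replace $u$ by the direction of $\bar\eta_{\tau'}(r)$, unless that vector is zero. Call the final vector $u_1$.
\item[3)] \textbf{Message passing.} Run (\ref{amp}) from $u_1$, with $\Lambda=0$, on the remaining $M'=M-\lfloor\delta M\rfloor$ measurements.
\item[4)] \textbf{Output.} Return $\tilde u=u_{T+1}/|u_{T+1}|$ if it is defined and $|\tilde u-u_1|\le4\hat\eps_1$. Otherwise return $u_1$.
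\end{enumerate}

Neither $\tilde P$ nor $\eps$ appears in these steps. The cost is dominated by matrix-vector products and is $O(TMN)$. The following lemma is proved in Appendix \ref{appWarm}.

\begin{lemma}\label{warm}
$\limsup\E[|u_1-\theta|^4;\,x\ne0]/\eps^4\le C_\delta$, where $C_\delta$ depends only on $\delta$ and $\tilde P$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By (i), only the upper bound is needed. Take $x^\star=\theta$. Lemma \ref{warm} gives $\xi_1=O_P(1)$, and (i) applied to $u_1$ gives $\xi_1\ge1-o_P(1)$. Since $u_1$ is a unit vector, $\theta\cdot d_1=-|d_1|^2/2=o_P(\eps)$. So Proposition \ref{SE} applies with $s=0$ and $m=1-\delta$.

With $A_\delta=(1+\delta)^4/(1-\delta)$ we have $D_\delta(m/\xi)\le A_\delta^2\max(1,\xi)^p$. Iterating (\ref{se}), and using (\ref{adm}) to handle the normalization, we obtain
\begin{equation}\label{final}
|\tilde u-\theta|/\eps=\xi_{T+1}+o_P(1)\le A_\delta^{2/(2-p)}\max(1,\xi_1)^{(p/2)^T}+o_P(1).
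\end{equation}
Let $\delta$ be so small that $A_\delta^{2/(2-p)}\le2$. Then $|\tilde u-u_1|\le(3\xi_1+o_P(1))\eps$, while $\hat\eps_1=(\xi_1+o_P(1))\eps$. Hence step 4 returns $\tilde u$ with probability tending to one.

In all cases $|\hat\theta_{\delta,T}-\theta|\le|u_1-\theta|+4\hat\eps_1$. The computation (\ref{polar}) gives $\E[\hat\eps_1^3|x,u_1]\le(\pi|u_1-\theta|/2)^3$. Thus $|\hat\theta_{\delta,T}-\theta|/\eps$ has a bounded third moment, and its square is uniformly integrable. By (\ref{final}), Lemma \ref{warm} and Jensen's inequality,
\[
\limsup\MSE(\hat\theta_{\delta,T})/\eps^2\le A_\delta^{4/(2-p)}(1+C_\delta)^{(p/2)^T/2}.
\]
Let $T\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Results}

We first compare with the oracle. Let $\MSE^{\rm oracle}$ be the smallest MSE when the support of $x$ is revealed.

\begin{corollary}\label{oracle}
Under (\ref{regime}), $\MSE^{\rm oracle}\sim(k/\kappa M)^2$, and
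\[
\frac{\MSE^{\rm Bayes}}{\MSE^{\rm oracle}}\to1\quad\Longleftrightarrow\quad \frac{k\,L^{1/2+1/\gamma}}{M}\to0 .
\]
If instead $kL^{1/2+1/\gamma}/M\to\infty$, then
\[
\MSE^{\rm Bayes}\sim c_0^{4/(2-\gamma)}\Big(\frac{2kL}{\kappa M}\Big)^{2(2+\gamma)/(2-\gamma)} .
\]
If the density $\tilde P$ is continuous and positive at zero, then (\ref{closed}) holds throughout (\ref{regime}).
\end{corollary}

\begin{proof}
Given a support of size $K$, the oracle faces our problem with $N=K$ and $\rho=1$. Call its risk $R(K,M)$. Theorem \ref{main} with $L=0$ gives $R(K,M)\sim(K/\kappa M)^2$, uniformly for $k/2\le K\le2k$.

For other $K$ we use the following result of Balcan and Long \cite{BL}. In dimension $d\ge4$, for $t<1/4$, any homogeneous halfspace consistent with $C(d+\log(1/\beta))/t$ Gaussian examples makes an angle at most $\pi t$ with the true one, with probability at least $1-\beta$. Integrating this tail bound, and adding dummy coordinates if $K<4$, gives $R(K,M)\le C(K+4)^2/M^2$. Since $K/k\to1$ in probability with bounded moments, the first claim follows.

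The ratio of the two errors is therefore asymptotic to $z^2$, where $z=\kappa a\eps$. Equation (\ref{eps}) reads
\[
1=z^{-1}+c_0(2L)^p(\kappa a)^{-\gamma}z^{p-2}.
\]
Thus $z\to1$ if and only if $L^p/a^\gamma\to0$, and $p/\gamma=1/2+1/\gamma$. If $L^p/a^\gamma\to\infty$, then $z\to\infty$ and the term $z^{-1}$ is negligible, which gives the power law. Finally, for $\gamma=1$ and $b=2\tilde P(0)$ the equation becomes $z=1+2\lambda\sqrt z$. Hence $\sqrt z=\lambda+\sqrt{1+\lambda^2}$.
\end{proof}

For a density that is continuous and positive at zero, the two ends of (\ref{closed}) are
\[
\MSE^{\rm Bayes}\sim
\begin{cases}
\dfrac{1024\,\tilde P(0)^4}{81}\Big(\dfrac{k\log(N/k)}{\kappa M}\Big)^6, & k\log\frac Nk\ll M\ll k\log^{3/2}\frac Nk,\\[3mm]
\Big(\dfrac{k}{\kappa M}\Big)^2, & M\gg k\big(1+\log^{3/2}\frac Nk\big).
\end{cases}
\]
At unit variance, $\tilde P(0)$ is $1/\sqrt{2\pi}$ for the Gaussian law and $1/\sqrt2$ for the Laplace law. So the Laplace MSE is asymptotically $\pi^2$ times the Gaussian MSE in the first range, and equal to it in the second.

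Fixed $\rho$ and $M/N\to\infty$ always fall in the second range. Since the sequence in Theorem \ref{main} is arbitrary, a diagonal argument covers the iterated limit of \cite{XKZ}, in which $N\to\infty$ first. The gap reported there for the Laplace prior therefore closes as $M/N\to\infty$. For this iterated limit, the conclusion agrees with the replica formula of \cite{BKMMZ} combined with the high signal-to-noise asymptotics of Wu and Verd\'u \cite{WV}.

Above the threshold, assumption (\ref{prior}) can be weakened to $\tilde P([-t,t])=O(t^\gamma)$. If $L^p/a^\gamma\to0$, define $\eps=1/(\kappa a)$. Then $w=1$ and $(\ell\sigma^2)^p=o(\eps^2)$. The bias in (\ref{bias}) below has mean $o(\eps^2)$, and every other step uses only the upper bound in (\ref{Q}). So Theorem \ref{main} holds with this $\eps$. For fixed $\rho$ this covers every bounded density with finite moments.

Finally, the second condition in (\ref{regime}) describes the whole range in which the error vanishes.

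\begin{corollary}
Suppose that $k/(1+L)\to\infty$. Then $\MSE^{\rm Bayes}\to0$ if and only if $M/(k(1+L))\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from $\eps\to0$. Conversely, suppose that $M\le Ck(1+L)$ along a subsequence. Take any sequence $A\to\infty$ and increase $M$ to $\lceil Ak(1+L)\rceil$, which can only lower the optimal error. The solution of (\ref{eps}) is then at least a constant times $A^{-p/(2-p)}$; use the first term of (\ref{eps}) if $L\le1$ and the second otherwise. By Theorem \ref{main}, the original error is eventually at least a constant times $A^{-2p/(2-p)}$. As $A$ may diverge arbitrarily slowly, that error does not tend to zero.
\end{proof}

\section{Summary}

We have evaluated the Bayesian bound (\ref{XKZbound}) with its exact leading constant, for every scaling with $k\gg1+\log(N/k)$ in which it vanishes. The bound is self-averaging, no scheme beats it by a constant factor with non-vanishing probability, and message passing approaches it without knowing the law of the non-zero entries. Whether the oracle is reached depends on that law only through its mass near zero. For Gaussian and Laplace entries alike, it is reached exactly when $M\gg k\log^{3/2}(N/k)$.

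The results are asymptotic, and we have given no rate of convergence. We have also not treated noisy measurements, non-zero entries with atoms, or the range $k=O(\log N)$, where the energy of the undetected entries need not concentrate.

\appendix

\section{Derivation of Proposition \ref{SE}}\label{appSE}

We first treat the two nonlinear steps of (\ref{amp}). In both lemmas, the coefficients and the perturbation $\Delta$ may depend arbitrarily on the Gaussian vectors.

\subsection{The thresholding step}

\begin{lemma}\label{in}
Let $Z_0,\dots,Z_T\in\R^N$ be independent standard Gaussian vectors, independent of $x$. Let $S\asymp_P1$, let $\beta\in\R^{T+1}$ satisfy $|\beta|^2=(1+o_P(1))\tau^2/S$, and let $\Delta=o_P(\eps)$. Put
\[
\nu=\sum_j\beta_jZ_j,\qquad h=(1+\delta)\tau\sqrt{2\ell/S},\qquad d=\eta_{h,\delta}(x^\star+\nu+\Delta)-x^\star .
\]
Then
\[
|d|^2/\eps^2=D_\delta(S)+o_P(1),\qquad \theta\cdot d=o_P(\eps),\qquad Z_j\cdot d=k\beta_j+o_P(\eps\sqrt n).
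\]
\end{lemma}

\begin{proof}
Let $v=\eta_{h,\delta}(x^\star)-x^\star$ be the bias. We claim that
\begin{equation}\label{bias}
|v|^2/\eps^2=\chi_\delta(1-w)S^{-p}+o_P(1),\qquad
\chi_\delta=(1+\delta)^{2p}(\gamma+2)\int_0^\infty(\eta_{1,\delta}(u)-u)^2u^{\gamma-1}du .
\end{equation}
The squared term in the integral lies between $u^2\one\{u\le1\}$ and $u^2\one\{u\le1+\delta\}$, so $1\le\chi_\delta\le(1+\delta)^{4p}$.

First let $S$ be a constant and $x^\star=\bar x$, and put $t=h\sqrt k=(1+\delta)\sigma\sqrt{2\ell/S}\to0$. Then $|v|^2=k^{-1}\sum_i(\eta_{t,\delta}(x_i)-x_i)^2$. By (\ref{prior}), for $X\sim\tilde P$ the law of $|X|/t$, divided by $t^\gamma$, converges vaguely to $b\gamma u^{\gamma-1}du$. Together with (\ref{w}), this shows that $\E|v|^2/\eps^2$ has the limit in (\ref{bias}). The summands of $|v|^2$ are independent and at most $4h^2$. So its variance is at most $4h^2\E|v|^2=O(\eps^4\ell/n)=o(\eps^4)$. Since $|v|$ is monotone in $h$, the convergence is uniform for $S$ in compact subsets of $(0,\infty)$, which covers random $S$. The case $x^\star=\theta$ follows from $|\bar x|\to1$ and $\eta_{ch,\delta}(cu)=c\,\eta_{h,\delta}(u)$.

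Next put $R_i^2=\sum_jZ_{ji}^2$, so that $|\nu_i|\le|\beta|R_i$. Define
\begin{gather*}
I_0=\{i\in I:|x_i|\le(\ell\sigma^2)^{1/4}\},\qquad
I_1=\{i:R_i>(1+\delta/2)\sqrt{2\ell}\},\\
I_2=\{i\notin I_1:|\Delta_i|>\delta h/8\},\qquad \mathcal B=I_0\cup I_1\cup I_2 .
\end{gather*}
By (\ref{scales}) and the chi-square tail, $\E\sum_{I_0}R_i^2=o(k)$ and $\E\sum_{I_1}R_i^2=o(Ne^{-\ell})=o(k)$. Also $\sum_{I_2}R_i^2\le C\ell|\Delta|^2/h^2=o_P(n)$. Writing a set as a subscript for the restriction of a vector, we conclude that
\begin{equation}\label{bad}
\sum_{i\in\mathcal B}R_i^2=o_P(n),\qquad \nu_{\mathcal B}=o_P(\eps).
\end{equation}

With probability tending to one, $|\nu_i+\Delta_i|<h$ for all $i\notin\mathcal B$, because $(1+\delta/2)/(1+\delta)\le1-\delta/4$. With probability tending to one we also have $|x_i^\star|\ge3h$ on $I\setminus I_0$, because $h\sqrt k=O_P((\ell\sigma^2)^{1/2})$. On these events $v$ is supported on $I_0$. Outside $\mathcal B$ we have $d_i=0$ for $i\notin I$, and $d_i=\nu_i+\Delta_i$ for $i\in I$. On $\mathcal B$, the Lipschitz property and (\ref{bad}) give $d_{\mathcal B}-v=o_P(\eps)$. Therefore
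\[
d=v+\nu_I+\Delta',\qquad \Delta'=o_P(\eps),\qquad \Delta'\text{ supported on }I\cup\mathcal B .
\]

The Gram matrix of the vectors $(Z_j)_I$ is $k(\mathrm{Id}+o_P(1))$. So $|\nu_I|^2/\eps^2=w/S+o_P(1)$, and $Z_j\cdot\nu_I=k\beta_j+o_P(k\tau)$, where $k\tau\le\eps\sqrt n$. By (\ref{bad}), $v\cdot\nu_I=o_P(\eps^2)$ and $Z_j\cdot v=o_P(\eps\sqrt n)$. Since $(Z_j)_{I\cup\mathcal B}=O_P(\sqrt n)$, also $Z_j\cdot\Delta'=o_P(\eps\sqrt n)$. This proves the first and third claims. The second follows from $\theta\cdot\nu=O_P(\tau)$ and $|\theta\cdot v|\le|\theta_{I_0}||v|=o_P(\eps)$.
\end{proof}

\subsection{The measurement step}

\begin{lemma}\label{out}
Let $W_0,\dots,W_T\in\R^{M'}$ be independent standard Gaussian vectors, and let $y=\sign W_0$. Let $\omega=cW_0+\sum_{j\ge1}\alpha_jW_j+\Delta$, where $c=1+o_P(1)$, $|\alpha|/\eps\asymp_P1$ and $\Delta=o_P(\eps\sqrt n)$. Define $\hat\eps$ and $g$ from $\omega$ as in (\ref{amp}). Then $\hat\eps=(1+o_P(1))|\alpha|$, and
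\[
|g|^2=\kappa M'|\alpha|+o_P(n),\qquad W_0\cdot g=o_P(n),\qquad W_j\cdot g=-\kappa M'\alpha_j+o_P(n)\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
Put $\zeta_\mu=|W_{0\mu}|/\eps$ and $V_\mu=y_\mu(W_{1\mu},\dots,W_{T\mu})$. Then $V_\mu$ is standard Gaussian and independent of $\zeta_\mu$, whose density is $2\eps\phi(\eps\zeta)$. Let $(c',\alpha')$ range over a compact set $\{c_1\le c'\le C_1,\ |\alpha'|\le C_1\}$ with $c_1>0$, and put $v_\mu=c'\zeta_\mu+\alpha'\cdot V_\mu$. Let $f$ be either $\psi$ or $v\mapsto v_-$. Both are $1$-Lipschitz and satisfy $f(v)+|f'(v)|\le Ce^{-v}$ on $\R$.

Let $G_\mu$ be one of $f(v_\mu)^2$, $V_{\mu j}f(v_\mu)$ and $\zeta_\mu f(v_\mu)$. Both $|G_\mu|$ and its Lipschitz constant in $(c',\alpha')$ are at most $CU_\mu$, where
\[
U_\mu=\exp(-c_1\zeta_\mu/8+C_2|V_\mu|),\qquad \E U_\mu+\E U_\mu^2=O(\eps),
\]
and $C_2$ is a large constant. So $(M'\eps)^{-1}\sum_\mu G_\mu$ has variance $O(1/n)$ and Lipschitz constant $O_P(1)$. Dominated convergence for its mean, and a finite net, give
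\begin{equation}\label{ulln}
\frac1{M'\eps}\sum_\mu G_\mu=\sqrt{\frac2\pi}\int_0^\infty\E[G_1\,|\,\zeta_1=\zeta]\,d\zeta+o_P(1),
\end{equation}
uniformly in $(c',\alpha')$. The integral is continuous in these parameters.

Equation (\ref{ulln}) remains true if $v$ is replaced on the left by $v+\Delta'$, where $\Delta'=o_P(\sqrt n)$. For $f^2$ this follows from the Lipschitz property. For the other two sums it follows from the Cauchy--Schwarz inequality, $|U|=O_P(\sqrt n)$, and the entrywise bound
\[
(\zeta+|V|)\,|f(v+\Delta')-f(v)|\le C\big(U|\Delta'|+\Delta'^2\big).
\]
To check this bound, suppose first that $c_1\zeta\le2C_1|V|$. Then $\zeta+|V|\le CU$, and the Lipschitz property suffices. Otherwise $|V|\le C\zeta$ and $v\ge c_1\zeta/2$. If $|\Delta'|\ge c_1\zeta/4$, the left side is at most $C\Delta'^2$. If not, it is at most $C\zeta e^{-c_1\zeta/4}|\Delta'|\le CU|\Delta'|$.

It remains to compute the integrals. For a standard Gaussian variable $X$,
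\begin{gather*}
\int_0^\infty\E(\zeta+X)_-^2\,d\zeta=\frac13\sqrt{\frac2\pi},\qquad
\int_0^\infty\E\psi(\zeta+X)^2\,d\zeta=\int\psi^2F=\int\frac{\phi^2}F,\\
\int_0^\infty\E[X\psi(\zeta+X)]\,d\zeta=\int_0^\infty\E\psi'(\zeta+X)\,d\zeta=-\E\psi(X)=-\int\frac{\phi^2}F .
\end{gather*}
Apply (\ref{ulln}) with $f(v)=v_-$ and $(c',\alpha')=(c,\alpha/\eps)$. This gives $\hat\eps^3=|\alpha|^3+o_P(\eps^3)$. Then apply it with $f=\psi$ and $(c',\alpha')=(c\eps/\hat\eps,\alpha/\hat\eps)$, for which $|\alpha'|\to1$. We get $|g|^2=M'\eps(\kappa/c'+o_P(1))$, $W_j\cdot g=M'\eps(-\kappa\alpha_j'/c'+o_P(1))$ and $W_0\cdot g=O_P(\eps n)$, as required.
\end{proof}

\subsection{Conditioning and induction}

Put $\se_0=\theta$. Construct orthonormal vectors $\se_0,\se_1,\dots$ from $\theta,d_1,d_2,\dots$, and $\sff_1,\sff_2,\dots$ from $g_1,g_2,\dots$, by the Gram--Schmidt process. If a new vector lies in the previous span, choose the next orthonormal vector by a fixed rule. The iteration, including $y$, can be computed from $(x,Z_0,u_1)$ by revealing in turn
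\[
\Phi\se_0,\ \Phi\se_1,\ \Phi^{\rm T}\sff_1,\ \Phi\se_2,\ \Phi^{\rm T}\sff_2,\ \dots,
\]
and each direction is determined by what was revealed before it. By rotation invariance and induction, given the past, the block of $\Phi$ between the orthogonal complements of the directions already used is standard Gaussian.

Complete the component of $\Phi\se_t$ orthogonal to $\sff_1,\dots,\sff_{t-1}$ to a vector $W_t$, by adding fresh standard Gaussian components along these directions. In the same way, complete the component of $\Phi^{\rm T}\sff_t$ orthogonal to $\se_0,\dots,\se_t$ to a vector $Z_t$. Each new vector is standard Gaussian given the past. Hence $W_0,W_1,\dots,Z_1,Z_2,\dots$ are independent of each other and of $(x,Z_0,u_1)$. The remaining components are known from earlier steps, so
\[
\Phi\se_t=W_t+\sum_{1\le i<t}\sff_i\,(Z_i\cdot\se_t-\sff_i\cdot W_t),\qquad
\Phi^{\rm T}\sff_t=Z_t+\sum_{0\le j\le t}\se_j\,(W_j\cdot\sff_t-\se_j\cdot Z_t).
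\]
The variables $\sff_i\cdot W_j$ for $i<j$, and $\se_j\cdot Z_i$ for $j\le i$, are standard Gaussian. By linearity,
\begin{align}
\Phi d_t&=\sum_{j=0}^t(\se_j\cdot d_t)W_j+\sum_{i=1}^{t-1}(Z_i\cdot d_t)\sff_i+O_P(|d_t|),\label{dec1}\\
\Phi^{\rm T}g_t&=\sum_{i=1}^t(\sff_i\cdot g_t)Z_i+\sum_{j=0}^t(W_j\cdot g_t)\se_j+O_P(|g_t|).\label{dec2}
\end{align}

We prove by induction that (\ref{adm}) holds together with
\begin{equation}\label{ind}
\omega_t=|x^\star|W_0+\sum_{j=0}^t(\se_j\cdot d_t)W_j+o_P(\eps\sqrt n).
\end{equation}
For $t=1$, (\ref{ind}) follows from (\ref{dec1}). Suppose that both statements hold at time $t$. Lemma \ref{out} applies with $\alpha_j=\se_j\cdot d_t$ for $1\le j\le t$, and $|\alpha|=|d_t|+o_P(\eps)$. It gives the first part of (\ref{se}). With (\ref{dec2}) and $\se_0\cdot d_t=o_P(\eps)$, it also gives
\[
\Phi^{\rm T}g_t=\sum_{i=1}^t(\sff_i\cdot g_t)Z_i-\kappa M'd_t+o_P(n).
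\]
Put $S=\tau^2\Lambda_t=s+m/\xi_t+o_P(1)$. Since $\Lambda_t\hat\eps_t$ is of order $n/\eps$, substitution in (\ref{amp}) yields
\[
r_t=x^\star+\sum_{i=0}^t\beta_iZ_i+o_P(\eps),\qquad
\beta_0=\frac{\sqrt\Lambda}{\Lambda_t},\qquad \beta_i=\frac{\sff_i\cdot g_t}{\Lambda_t\hat\eps_t}\quad(i\ge1).
\]
Here $|\beta|^2=(\Lambda+|g_t|^2/\hat\eps_t^2)/\Lambda_t^2=(1+o_P(1))/\Lambda_t$. Lemma \ref{in} now gives the second part of (\ref{se}), statement (\ref{adm}) at time $t+1$, and
\[
\sum_{i=1}^t(Z_i\cdot d_{t+1})\sff_i=\frac{k\,g_t}{\Lambda_t\hat\eps_t}+o_P(\eps\sqrt n).
\]
The main term is the Onsager term subtracted in the definition of $\omega_{t+1}$. So (\ref{dec1}) gives (\ref{ind}) at time $t+1$. The last statement of Proposition \ref{SE} is Lemma \ref{in} with $S=s$ and $\nu=Z_0/\sqrt\Lambda$.\qed

\section{Derivation of the scalar bound in (\ref{MM})}\label{appScalar}

The two terms of $D$ come from two known effects: the MMSE dimension of a density \cite{WV}, and the detection threshold $\sqrt{2\log(1/\rho)}$ for sparse vectors \cite{DJHS}. We need them simultaneously, so we give a direct proof.

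Let $\sigma_s=\sigma/\sqrt s$ and let $Z$ be standard Gaussian. Let $f$ be the posterior mean of $x_1$ as a function of $x_1+\sigma_sZ$. Then
\[
\eps^2\mathcal M_0(s)=\frac{1-\rho}{\rho}R(0)+\int R(u)\,\tilde P(du),\qquad R(u)=\E\big(f(u+\sigma_sZ)-u\big)^2 .
\]
Fix $c\in(0,1)$ and $A>0$.

\emph{Large entries.} Let $P_c$ be the density $\tilde P$ restricted to $\{|u|>c\}$, and put $\tilde f(r)=(r-f(r))/\sigma_s$. Then
\[
\sigma_s^{-2}\int_{|u|>c}R\,d\tilde P=\iint(\tilde f(r)-z)^2P_c(r-\sigma_sz)\phi(z)\,dz\,dr .
\]
Restricting to $|z|\le A$ and clipping $\tilde f$ to $[-A,A]$ lowers this integral and makes the square bounded. By continuity of translations in $L^1$, we may then replace $P_c(r-\sigma_sz)$ by $P_c(r)$ at a cost $o(1)$. By symmetry in $z$, the result is at least $\int P_c\cdot\int_{-A}^Az^2\phi(z)\,dz$. Letting $A\to\infty$, we see that these entries contribute at least $(w/s)\int P_c-o(1)$ to $\mathcal M_0(s)$. If $w=1$, letting $c\to0$ finishes the proof.

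\emph{Small entries.} Let $w<1$, so that $\rho\to0$. Put $t=(1-c)\sigma_s\sqrt{2L}$, which is eventually less than $c$. We claim that
\begin{equation}\label{small}
\frac{1-\rho}\rho R(0)+\int_{|u|\le t}R\,d\tilde P\ge(1-o(1))\,Q(t).
\end{equation}
We may assume $R(0)\le2\rho Q(t)$, since otherwise the first term suffices. The likelihood ratio of $\mathcal N(u,\sigma_s^2)$ to $\mathcal N(0,\sigma_s^2)$ at the point $u+\sigma_sz$ is $\exp(u^2/(2\sigma_s^2)+uz/\sigma_s)$. So, uniformly for $|u|\le t$,
\[
\E\big[f(u+\sigma_sZ)^2;\,|Z|\le A\big]\le e^{(1-c)^2L+A\sqrt{2L}}\cdot2e^{-L}Q(t)=o(Q(t)).
\]
By the triangle inequality in $L^2$, the integral in (\ref{small}) is at least $(\PP(|Z|\le A)-o(1))Q(t)$. As $A$ is arbitrary, (\ref{small}) follows. By (\ref{Q}) and (\ref{w}), $Q(t)/\eps^2\to(1-c)^{2p}(1-w)s^{-p}$. Adding the two contributions and letting $c\to0$ gives $\liminf\mathcal M_0(s)\ge D(s)$.\qed

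\section{Moment bounds and derivation of Lemma \ref{warm}}\label{appWarm}

\subsection{Moment bounds for thresholding}

Put $\Psi_v(A)=\sum_iv_i^2\one\{|v_i|\le A\sqrt\ell\,\tau\}$. Let $v$ be supported on $I$, and let $Z$ be standard Gaussian and independent of $x$. The map $\bar\eta_{\tau'}$ is $2$-Lipschitz and does not increase absolute values. It vanishes below $\sqrt{8\ell}\,\tau'$ and is the identity above $6\sqrt\ell\,\tau'$. Treating $I$ and its complement separately, we get
\begin{equation}\label{coarse}
|\bar\eta_{\tau'}(v+\tau'Z)-v|\le\Psi_v(6\tau'/\tau)^{1/2}+\tau'G,\qquad \E[G^4|x]\le C(K+k)^2,
\end{equation}
where $G=2|Z_I|+(\sum_iZ_i^2\one\{Z_i^2>8\ell\})^{1/2}$. The moment bound uses $Ne^{-\ell}\le k$.

Eventually $\ell\le n$. Then $\Psi_{\bar x}(A)$ is a sum of independent terms in $[0,A^2\eps^2]$. Its mean is $Q(A\sqrt\ell\,\sigma)\le CA^{2p}\eps^2$, by (\ref{Q}) and (\ref{w}). Rosenthal's inequality gives, for each fixed $j\ge1$,
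\begin{equation}\label{Psi}
\|\Psi_{\bar x}(A)\|_{L^j}\le C_jA^{2p}\eps^2\qquad(A\ge1).
\end{equation}

Fix $q\in(p/2,1)$. We claim that there is a function $\Gamma=\Gamma(x)\ge1$, each of whose moments is bounded along the sequence, such that for $x\ne0$
\begin{equation}\label{Gamma}
K+k\le\Gamma k,\qquad \Psi_\theta(A)\le\Gamma\eps^2A^{4q}\quad\text{for all }A\ge1 .
\end{equation}
By (\ref{Psi}), $\Gamma_0=\eps^{-2}\sum_{i\ge0}2^{-4qi}\Psi_{\bar x}(2^i)$ has bounded moments, and $\Psi_{\bar x}(A)\le16\Gamma_0\eps^2A^{4q}$ for $A\ge1$. If $|\bar x|\ge1/2$, use $\Psi_\theta(A)=|\bar x|^{-2}\Psi_{\bar x}(A|\bar x|)$. Otherwise use $\Psi_\theta(A)\le KA^2\eps^2$. Thus (\ref{Gamma}) holds with
\[
\Gamma=1+K/k+64\,\Gamma_0(1+|\bar x|)^4+K\one\{|\bar x|<1/2\}.
\]
The moments of $K/k$ and $|\bar x|$ are bounded by Rosenthal's inequality. The lower tail bound for sums of non-negative variables gives $\PP(|\bar x|<1/2)\le e^{-k/C}$, which controls the last term.

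\subsection{The initialization}

Consider one block, of size $B$. Condition on $x\neq0$ and on the current unit vector $u$, and write $\|\cdot\|_j$ for the conditional $L^j$ norm. Put $\xi=|u-\theta|/\eps$. Let $P$ be the orthogonal projection on a plane containing $u$ and $\theta$.

The signs depend only on the projections of the rows on this plane. Given these projections, $(\mathrm{Id}-P)r$ is centered Gaussian with covariance $\tau'^2(\mathrm{Id}-P)$. Hence we can write
\[
r=\theta+\tau'Z+\Delta,\qquad \Delta=Pr-\theta-\tau'PZ,
\]
where $Z$ is standard Gaussian and independent of $(x,u,\tau')$.

A row gives different signs for $u$ and $\theta$ with probability at most $\xi\eps/2$, independently of the length of its projection. For a standard Gaussian vector $X$ and a unit vector $v$ we have $\E[X\sign(X\cdot v)]=\sqrt{2/\pi}\,v$. So $Pr-\theta$ is a centered average of $B$ independent planar vectors, whose second and fourth moments are at most $C\xi\eps$. Applying Rosenthal's inequality to this average and to the binomial variable $J$, we obtain
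\[
\|\Delta\|_4+\|\tau'\|_8\le C\frac{\sqrt{B\xi\eps+1}}{B}\le C\tau\,\frac MB\,(1+\xi)^{1/2}.
\]
The last step uses $\tau^2=\eps/(\kappa M)$ and $n\ge1$.

The new unit vector $u'$ satisfies $|u'-\theta|\le2|\bar\eta_{\tau'}(r)-\theta|$, also when $\bar\eta_{\tau'}(r)=0$. By (\ref{coarse}) and (\ref{Gamma}),
\[
|u'-\theta|\le4|\Delta|+2\tau'G+2\Gamma^{1/2}\eps\,(1+6\tau'/\tau)^{2q}.
\]
Since $k\tau^2\le\eps^2$ and $1/2<q<1$, the new relative error $\xi'=|u'-\theta|/\eps$ obeys
\[
\|1+\xi'\|_4\le C\,\Gamma^{1/2}(M/B)^2(1+\xi)^q .
\]

Now condition on $x$ only, and let $E_j$ be the $L^4$ norm of $1+\xi$ just after block $j$ is used. Since $2^{-j}M\ge k\to\infty$ for $j\le j_0$, eventually $M/B_j\le2^{j+1}/\delta$ for all blocks. Jensen's inequality gives
\[
E_j\le C\,\Gamma^{1/2}\delta^{-2}4^{j}E_{j+1}^{\,q},\qquad E_{j_0+1}\le1+2/\eps\le1+2\kappa a ,
\]
where we may take $C\ge1$. Therefore
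\[
\log E_1\le\sum_{j\ge1}q^{j-1}\log\big(C\,\Gamma^{1/2}\delta^{-2}4^j\big)+q^{j_0}\log(1+2\kappa a).
\]
The last term tends to zero, because $j_0=\lfloor\log_2a\rfloor$. So $E_1^4\le C'_\delta\,\Gamma^{2/(1-q)}$, and averaging over $x$ proves Lemma \ref{warm}.\qed

\begin{thebibliography}{99}
\bibitem{BB} P. Boufounos and R. Baraniuk, 1-bit compressive sensing, \emph{Proc. CISS} (2008).
\bibitem{XKZ} Y. Xu, Y. Kabashima and L. Zdeborov\'a, Bayesian signal reconstruction for 1-bit compressed sensing, \emph{J. Stat. Mech.} (2014) P11015; arXiv:1406.3782.
\bibitem{OH} M. Opper and D. Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron, \emph{Phys. Rev. Lett.} 66 (1991).
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, \emph{PNAS} 116 (2019); arXiv:1708.03395.
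\bibitem{LBM} C. Luneau, J. Barbier and N. Macris, Information theoretic limits of learning a sparse rule, arXiv:2006.11313.
\bibitem{Tak} K. Takeuchi, Generalized approximate message-passing for compressed sensing with sublinear sparsity, arXiv:2409.06320.
\bibitem{Rangan} S. Rangan, Generalized approximate message passing for estimation with random linear mixing, \emph{Proc. ISIT} (2011).
\bibitem{JLBB} L. Jacques, J. Laska, P. Boufounos and R. Baraniuk, Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors, \emph{IEEE Trans. Inf. Theory} 59 (2013).
\bibitem{MM} N. Matsumoto and A. Mazumdar, Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing, \emph{J. ACM} 71 (2024).
\bibitem{MWL} J. Ma, Y. Wu and Z. Liu, Recovery guarantees for posterior sampling of one-bit compressed sensing, arXiv:2610.11834.
\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Commun. Math. Phys.} 325 (2014).
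\bibitem{BM} M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{LW} G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, \emph{IEEE Trans. Inf. Theory} 54 (2008).
\bibitem{DM} Y. Deshpande and A. Montanari, Information-theoretically optimal sparse PCA, \emph{Proc. ISIT} (2014).
\bibitem{RP} G. Reeves and H. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{GB} H.-Y. Gao and A. Bruce, WaveShrink with firm shrinkage, \emph{Statistica Sinica} 7 (1997).
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inf. Theory} 51 (2005).
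\bibitem{PP} M. Payar\'o and D. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, \emph{IEEE Trans. Inf. Theory} 55 (2009).
\bibitem{BL} M.-F. Balcan and P. Long, Active and passive learning of linear separators under log-concave distributions, \emph{Proc. COLT} (2013); arXiv:1211.1082.
\bibitem{WV} Y. Wu and S. Verd\'u, MMSE dimension, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{DJHS} D. Donoho, I. Johnstone, J. Hoch and A. Stern, Maximum entropy and the nearly black object, \emph{J. R. Stat. Soc. B} 54 (1992).
\end{thebibliography}

\end{document}
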